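\documentclass[oneside,11pt]{article}

\usepackage{times,url,amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Tight Conditional Lower Bounds for Resemblance Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

\noindent Given two collections of $n$ sets, minwise hashing distinguishes in time $n^{1+\rho+o(1)}$ whether some pair has resemblance (Jaccard similarity) at least $R_1$ or all pairs have resemblance at most $R_2$, where $\rho=\log R_1/\log R_2$. One permutation hashing and its successors made the hash values cheap to compute, but the factor $n^\rho$ remains. Matching lower bounds have been known for restricted classes of algorithms, which exclude, for example, fast matrix multiplication.\\

\noindent We give matching lower bounds for \textbf{arbitrary algorithms}, assuming that long-standing running times in computational geometry cannot be improved for integer inputs. A polynomial improvement over minwise hashing at $\rho=1/3+o(1)$ would detect an incidence among $n$ points and $n$ lines (Hopcroft's problem) in time $n^{4/3-\epsilon}$. An improvement at $\rho=1/2+o(1)$ would detect four coplanar points among $N$ in time $N^{3-\epsilon}$. For every $d\geq2$, an improvement at $\rho=\frac{d-1}{d+1}+o(1)$ would beat the exponent $\frac{2d}{d+1}$ of Hopcroft's problem in $d$ dimensions. Under the last assumption, neither the preprocessing exponent nor the query exponent of minwise hashing can be lowered without raising the other.\\

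\noindent For sets of unequal sizes, we obtain tight bounds at every query exponent in $(0,1)$. We also prove an unconditional bound for pointer machines. All the lower bounds concern thresholds between $n^{-o(1)}$ and $1/\mathrm{polylog}\,n$; constant thresholds remain open.

\end{abstract}

\section{Introduction}

Minwise hashing~\cite{Broder97,BCFM}, combined with the hash tables of Indyk and Motwani~\cite{IM}, is the usual way to find similar sets without comparing all pairs. It has two costs: many hash values per set, and many tables. Li, Owen, and Zhang~\cite{LOZ} attacked the first by extracting many hash values from a single permutation. This paper gives evidence that the second cannot be avoided by any algorithm.

\subsection{Resemblance Search}

The resemblance of two sets $S,S'\subseteq\{0,1,\ldots,D-1\}$ is
\begin{align}\notag
R(S,S')=\frac{|S\cap S'|}{|S\cup S'|}.
\end{align}
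For thresholds $1>R_1>R_2>0$, which may depend on $n$, we consider two problems.
\begin{itemize}
\item $\textsc{Pair}(R_1,R_2)$. Given at most $n$ red sets and at most $n$ blue sets, answer ``yes'' if some red--blue pair has resemblance at least $R_1$, and ``no'' if all such pairs have resemblance at most $R_2$.
\item $\textsc{Search}(R_1,R_2)$. Preprocess at most $n$ red sets so that the same question can be answered for one blue set, the query.
\end{itemize}
Either answer is allowed in the remaining case. Lower bounds for these decision problems also apply to algorithms that must return a pair.

Algorithms run on a word RAM, may be randomized, and may err with probability $1/3$. Parameters that depend on $n$ are assumed computable in time $n^{o(1)}$, and logarithms are to base 2. We always have $R_2=n^{-o(1)}$ and $D=n^{o(1)}$, so the time to read a set does not affect any exponent.

\subsection{Minwise Hashing}

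For a random permutation $\pi$, the event $\min\pi(S)=\min\pi(S')$ has probability $R(S,S')$. Use $K=\lceil\log n/\log(1/R_2)\rceil$ independent minima as the key of a table. A query then meets at most one dissimilar set per table in expectation, and $L=O(R_1^{-K})$ tables suffice to meet a similar one. This solves \textsc{Search} with
\begin{align}\label{eqn_minhash}
\text{preprocessing time } n^{1+\rho+o(1)},\qquad\text{query time } n^{\rho+o(1)},\qquad \rho=\frac{\log R_1}{\log R_2},
\end{align}
and \textsc{Pair} in time $n^{1+\rho+o(1)}$~\cite{IM}.

\subsection{The Cost of the Hash Tables}

Faster sketches~\cite{LOZ,SL,DKT} leave $\rho$ unchanged. Better partitions of the space lower it for constant thresholds~\cite{AR,CP,AK}, but the gain in the worst case vanishes as the thresholds tend to zero. In that limit, $\rho$ is known to be optimal for data-independent hashing and filtering~\cite{CP}.

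Such a bound does not settle the complexity of the problem, because other techniques sometimes beat hashing. Fast matrix multiplication does so for weakly correlated vectors~\cite{Valiant,KKK} and for approximation factors close to one~\cite{ACW}. Function inversion does so for space~\cite{McCauley}. We therefore ask whether {\em any} algorithm can improve on (\ref{eqn_minhash}).

\subsection{Our Proposal: Encoding Incidences as Resemblances}

Hopcroft's problem asks whether one of $n$ points lies on one of $n$ lines. The best known running time is $O(n^{4/3})$~\cite{CZ}, and the exponent has not changed in over thirty years.

Suppose the coordinates are integers of $O(\log n)$ bits, and let $p$ and $q$ range over the primes between $P$ and $2P$. Represent a point $u$ and a line $v$ by the sets
\begin{align}\notag
X(u)&=\{(p,\ q,\ u\bmod p,\ \eta):\ \eta\text{ is a line through } u \text{ modulo } q\},\\\notag
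Y(v)&=\{(p,\ q,\ \xi,\ v\bmod q):\ \xi\text{ is a point on } v \text{ modulo } p\}.
\end{align}
Up to logarithmic factors, each set has $P^3$ elements. If $u$ lies on $v$, the sets share one element for every pair $(p,q)$, so their resemblance is about $1/P$. Otherwise they share an element only when $p$ and $q$ both divide a fixed nonzero integer of $O(\log n)$ bits, so their resemblance is at most about $1/P^3$.

Thus $\rho\approx1/3$, and minwise hashing solves Hopcroft's problem in time $n^{4/3+o(1)}$. Since this equals the best known exponent, any improvement on minwise hashing would be an improvement for Hopcroft's problem. The two primes must play opposite roles. Using $p$ alone would give thresholds $1/P$ and $1/P^2$, and hence only $n^{3/2+o(1)}$.

\subsection{Summary of the Results}

Write $\rho_d=\frac{d-1}{d+1}$. The hypotheses are stated in Sec.~\ref{sec_geometry}.

\begin{itemize}
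\item For every $d\geq2$, the time $n^{1+\rho+o(1)}$ for \textsc{Pair} is optimal at $\rho=\rho_d+o(1)$, unless every algebraic incidence problem in $d$ dimensions can be solved polynomially faster than $n^{2d/(d+1)}$ (Theorem~\ref{thm_pair}). At $\rho=1/2+o(1)$, optimality also follows from the hardness of testing coplanarity (Theorem~\ref{thm_coplanar}). See Table~\ref{tab_exponents}.
\item Under the incidence hypothesis, a data structure with preprocessing time $n^\sigma$ and query time $n^\tau$ must have $\sigma\geq d(1-\tau)$. Minwise hashing attains equality (Theorem~\ref{thm_search}).
\item If data sets and queries may have different sizes, hashing is optimal in the same sense at every query exponent in $(0,1)$, for suitable size ratios (Theorem~\ref{thm_unequal}).
\item For reporting on a pointer machine, the trade-off with $d=2$ holds for space, without any hypothesis (Theorem~\ref{thm_pointer}).
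\end{itemize}

\begin{table}[h]
\caption{Consequences of improving the exponent of minwise hashing for \textsc{Pair}.}
\begin{center}
\begin{tabular}{l l l}
\hline\hline
$\rho$ & Minwise hashing & Running time that would be improved\\\hline
$1/3$ & $n^{4/3}$ & $n^{4/3}$ for point--line incidence and for unit distances in the plane\\
$1/2$ & $n^{3/2}$ & $n^{3/2}$ for point--plane incidence, and $N^3$ for four coplanar points\\
$3/5$ & $n^{8/5}$ & $n^{8/5}$ for point--hyperplane incidence in 4 dimensions\\
$\rho_d$ & $n^{2d/(d+1)}$ & $n^{2d/(d+1)}$ for point--hyperplane incidence in $d$ dimensions\\
\hline\hline
\end{tabular}
\end{center}
\label{tab_exponents}
\end{table}

The bounds for \textsc{Pair} and \textsc{Search} have three limits besides being conditional. The thresholds must be at most $1/\mathrm{polylog}\,n$. Between consecutive values $\rho_d$, the upper and lower bounds do not match. For $\rho<1/3$ we prove no lower bound, and Lemma~\ref{lem_barrier} explains why the method stops there.

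\subsection{Related Work}

The closest result is due to Pagh, Stausholm, and Thorup~\cite{PST}. Assuming the Orthogonal Vectors Conjecture, they showed that for every $\delta>0$ there is $\epsilon>0$ such that \textsc{Pair} needs time $n^{2-\delta}$ when $\rho\geq1-\epsilon$ and $R_1<1-\delta$. Their theorem allows constant thresholds. It does not give a bound at any specified $\rho<1$, since $\epsilon$ depends on unspecified constants in the conjecture. Related hardness results for inner products and distances appear in~\cite{APRS,ARW,Rubinstein,Chen}. To our knowledge, no earlier reduction matches the exponent of a locality sensitive hashing scheme at a value strictly between 0 and 1.

Two ingredients of our encoding are known. Abboud, Rubinstein, and Williams~\cite{ARW} obtained gaps for similarity search by turning the accepting transcripts of a communication protocol into elements of sets. Testing an integer inner product modulo a small random prime is standard fingerprinting; Chattopadhyay, Lovett, and Vinyals~\cite{CLV} studied this particular protocol. What we add is to run the test in both directions at once, and to show that the resulting instance loses nothing in the exponent. Williams~\cite{Williams} and Chen~\cite{Chen} used Hopcroft's problem in slowly growing dimension as a step toward the hardness of {\em exact} closest pair problems.

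Lemma~\ref{lem_self} is an arithmetic version of the usual decomposition of Hopcroft's problem by cuttings~\cite{Chazelle93,Matousek}. Theorem~\ref{thm_pointer} applies Chazelle's counting argument~\cite{Chazelle90} to the grid of Elekes~\cite{Elekes}.

\section{Two Problems from Computational Geometry}\label{sec_geometry}

\subsection{Incidence Detection}

Fix $d\geq2$ and a polynomial $F(u,v)$ with integer coefficients in two groups of $d+1$ variables. Assume that $F$ is homogeneous in each group, of degree at most $r$, where $r\geq1$. In the problem $\textsc{Incidence}(F,c)$, we are given $n$ red vectors $u$ and $n$ blue vectors $v$ in $\mathbb{Z}^{d+1}\setminus\{0\}$, with entries of absolute value at most $n^c$. We must decide whether $F(u,v)=0$ for some pair.

The inner product $F(u,v)=\langle u,v\rangle$ gives Hopcroft's problem in homogeneous coordinates. Another example with $d=2$ is to detect a red point and a blue point at unit distance in the rational plane.\\

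\noindent\textbf{Hypothesis $H_d$.} {\em For every $\epsilon>0$ there are $F$ and $c$ as above such that $\textsc{Incidence}(F,c)$ cannot be solved in time $O(n^{2d/(d+1)-\epsilon})$.}\\

For $H_d$ to hold, it suffices that Hopcroft's problem alone is this hard. The best known bound for that problem is $O(n^{2d/(d+1)})$, by Chan and Zheng~\cite{CZ}; the same exponent already appears in~\cite{Chazelle93,Matousek}. For $d=2$, Erickson~\cite{Erickson} proved a matching lower bound for partitioning algorithms. For $d\geq3$ the known lower bounds in that model are weaker~\cite{BK}, so the evidence for $H_d$ is strongest in the plane. These works concern real coordinates, whereas $H_d$ concerns integers. We know of no better exponent for integers of arbitrary polynomial size.

We call an input vector {\em reduced} if its entries have no common factor and the polynomial $F(u,\cdot)$, or $F(\cdot,v)$ for a blue vector, is not identically zero. Dividing by a common factor does not change the answer, and an identically zero polynomial makes the answer ``yes.'' From now on, all input vectors are reduced.

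\subsection{Coplanarity}

In $\textsc{Coplanar}(c)$, we are given $N$ points of $\mathbb{Z}^3$ with coordinates of absolute value at most $N^c$, and must decide whether four of them lie in a plane. The best known exponent is 3, due to Edelsbrunner, O'Rourke, and Seidel~\cite{EOS}. Erickson and Seidel~\cite{ES} proved that $\Omega(N^3)$ sidedness tests are necessary for real inputs.

\section{Theoretical Analysis of the Two-Prime Encoding}

For an integer $P\geq2$, let $\mathcal{P}$ be the set of primes in $(P,2P]$, and define $\mathcal{Q}$ from $Q$ in the same way. Finsler's inequality~\cite{Finsler} states that $|\mathcal{P}|>P/(3\ln 2P)$, which is at least $P/(5\log P)$. A nonzero integer $z$ with $|z|\leq2^B$ has at most $B/\log P$ prime factors larger than $P$. Hence
\begin{align}\label{eqn_primes}
\frac{|\{p\in\mathcal{P}:\ p\text{ divides } z\}|}{|\mathcal{P}|}\leq\frac{5B}{P}.
\end{align}

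\subsection{Sizes and Intersections}

Let $\mathbb{P}_p$ be the $d$-dimensional projective space over $\mathbb{F}_p$. A reduced vector $u$ is nonzero modulo $p$, so it determines a point $[u]_p\in\mathbb{P}_p$. Let $F_u$ be the polynomial $F(u,\cdot)$ divided by the greatest common divisor of its coefficients, and obtain $F^v$ from $F(\cdot,v)$ likewise. Define
\begin{align}\notag
X(u)&=\{(p,q,[u]_p,\eta):\ p\in\mathcal{P},\ q\in\mathcal{Q},\ \eta\in\mathbb{P}_q,\ F_u(\eta)=0\text{ in }\mathbb{F}_q\},\\\notag
Y(v)&=\{(p,q,\xi,[v]_q):\ p\in\mathcal{P},\ q\in\mathcal{Q},\ \xi\in\mathbb{P}_p,\ F^v(\xi)=0\text{ in }\mathbb{F}_p\}.
\end{align}

\begin{lemma}\label{lem_encoding}
Let $t=|\mathcal{P}||\mathcal{Q}|$ and $A=2^dr$. The sets lie in a universe of size at most $(4PQ)^{d+1}$, and
\begin{align}\label{eqn_sizes}
|X(u)|\leq AtQ^{d-1},\qquad |Y(v)|\leq AtP^{d-1}.
\end{align}
Their intersections satisfy
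\begin{align}\label{eqn_near}
&|X(u)\cap Y(v)|=t &&\text{if } F(u,v)=0,\\\label{eqn_far}
&|X(u)\cap Y(v)|\leq\frac{25B^2}{PQ}\,t &&\text{if } 0<|F(u,v)|\leq2^B.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_encoding}. $\Box$
\end{lemma}

\subsection{The Resulting Resemblances}

Call the thresholds {\em $d$-admissible} if $R_1=n^{-o(1)}$ and, for all large $n$,
\begin{align}\label{eqn_admissible}
R_1^{1/\rho_d}\log^3n\ \leq\ R_2\ <\ R_1.
\end{align}
This forces $R_1^{2/(d-1)}<\log^{-3}n$. The main case is the one with the widest gap:
\begin{align}\label{eqn_tight}
R_1=n^{-o(1)},\qquad R_1=(\log n)^{-\omega(1)},\qquad R_2=R_1^{1/\rho_d}\log^3n.
\end{align}
Here the exponent of minwise hashing is $\rho=\rho_d+o(1)$.

\begin{lemma}\label{lem_resemblance}
Fix $F$, $c$, and $d$-admissible thresholds. For large $n$ there are maps $u\mapsto S(u)$ and $v\mapsto S'(v)$, defined on reduced vectors with entries of absolute value at most $n^c$ and computable in time $n^{o(1)}$, such that
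\begin{align}\notag
R(S(u),S'(v))\geq R_1\ \text{ if } F(u,v)=0,\qquad R(S(u),S'(v))\leq R_2\ \text{ otherwise}.
\end{align}
All the sets have the same size and lie in a universe of size at most $R_1^{-7}$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app_resemblance}. $\Box$
\end{lemma}

\subsection{The Lower Bound for Finding a Similar Pair}

\begin{theorem}\label{thm_pair}
Assume $H_d$, and let the thresholds be $d$-admissible. For every $\epsilon>0$, no algorithm solves $\textsc{Pair}(R_1,R_2)$ in time $O(n^{1+\rho_d-\epsilon})$, even for sets of equal size in a universe of size $R_1^{-7}$. In particular, minwise hashing has the optimal exponent for the thresholds (\ref{eqn_tight}).
\end{theorem}
\textbf{Proof:}\ Suppose there is such an algorithm, where we may assume $\epsilon<\rho_d$. For any $F$ and $c$, Lemma~\ref{lem_resemblance} converts an instance of $\textsc{Incidence}(F,c)$ into an instance of \textsc{Pair} with the same answer, in time $n^{1+o(1)}$. Since $1+\rho_d=2d/(d+1)$, this contradicts $H_d$. $\Box$\\

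Now fix any $\rho\in(1/3,1)$, let $R_1$ be as in (\ref{eqn_tight}), and put $R_2=R_1^{1/\rho}$. Let $d$ be the largest integer strictly less than $\frac{1+\rho}{1-\rho}$. Then $d\geq2$ and $\rho_d<\rho$, so the thresholds are $d$-admissible. Under $H_d$, the exponent of \textsc{Pair} is at least
\begin{align}\notag
2-\frac{2}{d+1}\ \geq\ 2-\frac{2(1-\rho)}{1+\rho}\ =\ 1+\rho-\frac{(1-\rho)^2}{1+\rho}.
\end{align}
Minwise hashing saves $1-\rho$ in the exponent over comparing all pairs. If the hypotheses hold, this saving is optimal up to a factor that tends to 1 as $\rho\to1$.

\subsection{The Trade-off Between Preprocessing and Queries}

Theorem~\ref{thm_pair} rules out improving both exponents in (\ref{eqn_minhash}) together. To rule out improving just one, we split an incidence problem into many smaller ones in which the numbers of red and blue vectors differ. The same encoding does this, with a single pair of large primes.

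\begin{lemma}\label{lem_self}
Let $\sigma\geq1$ and $\tau\geq0$ satisfy $\sigma<d(1-\tau)$. There is $\epsilon=\epsilon(d,\sigma,\tau)>0$ with the following property. Fix $F$. Suppose that for every $c$ one can preprocess at most $m$ red vectors in time $m^{\sigma+o(1)}$, and then decide in time $m^{\tau+o(1)}$ whether a given blue vector $v$ has $F(u,v)=0$ for one of them, all entries being at most $m^c$ in absolute value. Then $\textsc{Incidence}(F,c)$ can be solved in time $O(n^{2d/(d+1)-\epsilon})$ for every $c$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app_self}. $\Box$
\end{lemma}

\begin{theorem}\label{thm_search}
Assume $H_d$, and let the thresholds be $d$-admissible. If $\textsc{Search}(R_1,R_2)$ has a data structure with preprocessing time $n^{\sigma+o(1)}$ and query time $n^{\tau+o(1)}$, where $\sigma\geq1$ and $\tau\geq0$, then
\begin{align}\label{eqn_tradeoff}
\sigma\geq d(1-\tau).
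\end{align}
For the thresholds (\ref{eqn_tight}), minwise hashing attains equality, with $(\sigma,\tau)=(1+\rho_d,\rho_d)$.
\end{theorem}
\textbf{Proof:}\ By Lemma~\ref{lem_resemblance}, the data structure provides the one required in Lemma~\ref{lem_self}, for every $F$ and $c$. So a violation of (\ref{eqn_tradeoff}) contradicts $H_d$. Finally, $d(1-\rho_d)=\frac{2d}{d+1}=1+\rho_d$. $\Box$\\

For example, at $\rho=1/3+o(1)$, an index built in near-linear time needs query time $n^{1/2-o(1)}$, compared with $n^{1/3+o(1)}$ for minwise hashing. Under $H_2$, then, the many tables cannot be replaced by one in the way that the many permutations were.

\section{A One-Prime Encoding for Lines in Space}

At $\rho=1/2$ we can use a different hypothesis. Four points are coplanar exactly when the line through two of them meets the line through the other two in projective space. We represent a line by its points modulo each $p\in\mathcal{P}$. Two lines that meet share a point for every prime, while skew lines share points for few primes.

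There is one difficulty. Skew lines may {\em coincide} modulo some prime, and that prime alone contributes about $P$ common elements, which destroys the gap. We prevent this by reserving each line over $\mathbb{F}_p$, at random, for either the red side or the blue side.

\begin{theorem}\label{thm_coplanar}
Let the thresholds be $3$-admissible and let $0<\epsilon<1/2$. If $\textsc{Pair}(R_1,R_2)$ can be solved in time $O(n^{3/2-\epsilon})$ for sets of equal size in a universe of size $R_1^{-7}$, then $\textsc{Coplanar}(c)$ can be solved in time $O(N^{3-2\epsilon})$ for every $c$.

\noindent\textbf{Proof:}\ See Appendix~\ref{app_coplanar}. $\Box$
\end{theorem}

\section{Sets of Unequal Sizes}

In containment search, the query may be much smaller or much larger than the stored sets. Fix $\alpha,\beta>0$ and a gap $G$ with $(\log n)^{\omega(1)}\leq G\leq n^{o(1)}$. In $\textsc{Overlap}(\alpha,\beta,G)$, we preprocess a positive integer $t$ and at most $n$ sets of size at most $tG^\alpha$, in a universe of size $G^{O(1)}$. A query has size at most $tG^\beta$. The answer must be ``yes'' if it shares at least $t$ elements with some stored set, and ``no'' if it shares at most $t/G$ with each.

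\begin{theorem}\label{thm_unequal}
Let $\Delta=\alpha+\beta+1$. Consider data structures for $\textsc{Overlap}(\alpha,\beta,G)$ with preprocessing time $n^{\sigma+o(1)}$ and query time $n^{\tau+o(1)}$, where $\sigma\geq1$ and $\tau\geq0$.
\begin{itemize}
\item[(i)] There is one with $\tau=\frac{\beta}{\beta+1}$ and $\sigma=\Delta(1-\tau)$.
\item[(ii)] If $2\leq d<\Delta$ and $H_d$ holds, every one has $\sigma\geq d(1-\tau)$.
\end{itemize}
\textbf{Proof:}\ See Appendix~\ref{app_unequal}. $\Box$
\end{theorem}

Part (i) is a simple form of known filtering methods~\cite{CP,AK}, included for comparison. Given any $\tau\in(0,1)$, take $\beta=\tau/(1-\tau)$ and an integer $d>\beta+1$. The two bounds on $\sigma$ then converge as $\alpha$ decreases to $d-1-\beta$.

The encoding also applies when only the universe size is restricted.

\begin{corollary}
Assume $H_d$. Let $(\log n)^{\omega(1)}\leq D\leq n^{o(1)}$ and fix $0<\gamma<1/(d+1)$. For every $\epsilon>0$, the largest inner product between $n$ red and $n$ blue vectors in $\{0,1\}^D$ cannot be approximated to within a factor $D^\gamma$ in time $O(n^{2-2/(d+1)-\epsilon})$.
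\end{corollary}
\textbf{Proof:}\ In Lemma~\ref{lem_encoding}, take the largest $P=Q$ with $(4P^2)^{d+1}\leq D$. The ratio between (\ref{eqn_near}) and (\ref{eqn_far}) is $D^{1/(d+1)-o(1)}>D^\gamma$. So any estimate between the maximum and $D^\gamma$ times the maximum decides the incidence problem. $\Box$\\

Chen~\cite{Chen} gave an algorithm for this task with running time $n^{2-\Omega(\gamma)+o(1)}$. If $H_d$ holds for all $d$, the best exponent is therefore $2-\Theta(\gamma)$ as $\gamma\to0$.

\section{Two Unconditional Results}

\subsection{Reporting on a Pointer Machine}

A pointer machine index is a rooted directed graph of out-degree at most two, in which each node holds at most one data set. A query explores the graph by following pointers from nodes it has already visited, and must visit a node holding each set that it reports. Only visits are charged. The graph may depend on the data in any way, so the model covers trees and proximity graphs alike.

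\begin{theorem}\label{thm_pointer}
Let the thresholds be $2$-admissible and let $2\leq T\leq\sqrt n/2$ be an integer. Suppose a pointer machine index reports all sets of resemblance at least $R_1$ to the query, and none of resemblance at most $R_2$, visiting $O(T+\text{number reported})$ nodes. Then for some collection of at most $n$ sets it has $\Omega(n^2/T^2)$ nodes.

\noindent\textbf{Proof:}\ See Appendix~\ref{app_pointer}. $\Box$
\end{theorem}

At $T=n^{1/3}$ the bound is $n^{4/3}$, the size of the minwise hash tables.

\subsection{Why the Method Stops at $\rho=1/3$}

Our reductions encode each object separately, and make two sets similar exactly when the objects are incident. The next lemma limits all such encodings. It is an analog of the triangle inequality obstacle discussed in~\cite{Rubinstein}, and its proof follows the classical inequality for paths of length three~\cite{AWM}.

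\begin{lemma}\label{lem_barrier}
Consider a bipartite graph with vertex set $V$, nonempty edge set $E$, and no cycle of length four. Assign sets of equal size to the vertices, so that vertices on opposite sides have resemblance at least $R_1$ if adjacent and at most $R_2$ otherwise. Then
\begin{align}\notag
2R_2\geq R_1^3-\frac{|V|}{|E|}.
\end{align}
\textbf{Proof:}\ See Appendix~\ref{app_barrier}. $\Box$
\end{lemma}

If the average degree is $n^{\Omega(1)}$, as it is for the points and lines in Appendix~\ref{app_pointer} with $T=\lfloor n^{1/3}\rfloor$, and $R_1=n^{-o(1)}$ tends to zero, then $\rho\geq1/3-o(1)$.

\section{Conclusion}

Minwise hashing, applied to residues modulo pairs of small primes, solves Hopcroft's problem for integer inputs with the best known exponent in every dimension. Consequently its own exponent is optimal among all algorithms at $\rho=1/3,\,1/2,\,3/5,\,2/3,\ldots$, for small thresholds, unless those geometric problems have faster algorithms. It remains open whether the same is true at the intermediate values of $\rho$, and whether a comparable hypothesis gives any superlinear bound for $\rho<1/3$ or a tight bound for constant thresholds.

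\begin{thebibliography}{99}

\bibitem{ARW} Amir Abboud, Aviad Rubinstein, and Ryan Williams. Distributed PCP theorems for hardness of approximation in P. In {\em FOCS}, 2017.

\bibitem{AK} Thomas D. Ahle and Jakob B. T. Knudsen. Subsets and supermajorities: Optimal hashing-based set similarity search. In {\em FOCS}, 2020.

\bibitem{APRS} Thomas D. Ahle, Rasmus Pagh, Ilya Razenshteyn, and Francesco Silvestri. On the complexity of inner product similarity join. In {\em PODS}, 2016.

\bibitem{ACW} Josh Alman, Timothy M. Chan, and Ryan Williams. Polynomial representations of threshold functions and algorithmic applications. In {\em FOCS}, 2016.

\bibitem{AR} Alexandr Andoni and Ilya Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In {\em STOC}, 2015.

\bibitem{AWM} F. V. Atkinson, G. A. Watterson, and P. A. P. Moran. A matrix inequality. {\em Quarterly Journal of Mathematics}, 11, 1960.

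\bibitem{BK} Peter Brass and Christian Knauer. On counting point-hyperplane incidences. {\em Computational Geometry}, 25, 2003.

\bibitem{BCFM} Andrei Z. Broder, Moses Charikar, Alan M. Frieze, and Michael Mitzenmacher. Min-wise independent permutations. In {\em STOC}, 1998.

\bibitem{Broder97} Andrei Z. Broder, Steven C. Glassman, Mark S. Manasse, and Geoffrey Zweig. Syntactic clustering of the web. In {\em WWW}, 1997.

\bibitem{CZ} Timothy M. Chan and Da Wei Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. In {\em SODA}, 2022.

\bibitem{CLV} Arkadev Chattopadhyay, Shachar Lovett, and Marc Vinyals. Equality alone does not simulate randomness. In {\em CCC}, 2019.

\bibitem{Chazelle90} Bernard Chazelle. Lower bounds for orthogonal range searching: I. The reporting case. {\em Journal of the ACM}, 37, 1990.

\bibitem{Chazelle93} Bernard Chazelle. Cutting hyperplanes for divide-and-conquer. {\em Discrete \& Computational Geometry}, 9, 1993.

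\bibitem{Chen} Lijie Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In {\em CCC}, 2018.

\bibitem{CP} Tobias Christiani and Rasmus Pagh. Set similarity search beyond MinHash. In {\em STOC}, 2017.

\bibitem{DKT} S{\o}ren Dahlgaard, Mathias B. T. Knudsen, and Mikkel Thorup. Fast similarity sketching. In {\em FOCS}, 2017.

\bibitem{EOS} Herbert Edelsbrunner, Joseph O'Rourke, and Raimund Seidel. Constructing arrangements of lines and hyperplanes with applications. {\em SIAM Journal on Computing}, 15, 1986.

\bibitem{Elekes} Gy\"orgy Elekes. Sums versus products in number theory, algebra and Erd\H{o}s geometry. In {\em Paul Erd\H{o}s and His Mathematics II}, 2002.

\bibitem{Erickson} Jeff Erickson. New lower bounds for Hopcroft's problem. {\em Discrete \& Computational Geometry}, 16, 1996.

\bibitem{ES} Jeff Erickson and Raimund Seidel. Better lower bounds on detecting affine and spherical degeneracies. {\em Discrete \& Computational Geometry}, 13, 1995.

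\bibitem{Finsler} Paul Finsler. \"Uber die Primzahlen zwischen $n$ und $2n$. In {\em Festschrift zum 60. Geburtstag von Prof. Dr. Andreas Speiser}, 1945.

\bibitem{IM} Piotr Indyk and Rajeev Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. In {\em STOC}, 1998.

\bibitem{KKK} Matti Karppa, Petteri Kaski, and Jukka Kohonen. A faster subquadratic algorithm for finding outlier correlations. In {\em SODA}, 2016.

\bibitem{LOZ} Ping Li, Art Owen, and Cun-Hui Zhang. One permutation hashing for efficient search and learning. arXiv:1208.1259, 2012.

\bibitem{Matousek} Ji\v{r}\'{\i} Matou\v{s}ek. Range searching with efficient hierarchical cuttings. {\em Discrete \& Computational Geometry}, 10, 1993.

\bibitem{McCauley} Samuel McCauley. Improved space-efficient approximate nearest neighbor search using function inversion. arXiv:2407.02468, 2024.

\bibitem{PST} Rasmus Pagh, Nina M. Stausholm, and Mikkel Thorup. Hardness of bichromatic closest pair with Jaccard similarity. In {\em ESA}, 2019.

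\bibitem{Rabin} Michael O. Rabin. Probabilistic algorithms in finite fields. {\em SIAM Journal on Computing}, 9, 1980.

\bibitem{Rubinstein} Aviad Rubinstein. Hardness of approximate nearest neighbor search. In {\em STOC}, 2018.

\bibitem{SL} Anshumali Shrivastava and Ping Li. Densifying one permutation hashing via rotation for fast near neighbor search. In {\em ICML}, 2014.

\bibitem{Valiant} Gregory Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. {\em Journal of the ACM}, 62, 2015.

\bibitem{Williams} Ryan Williams. On the difference between closest, furthest, and orthogonal pairs: Nearly-linear vs barely-subquadratic complexity. In {\em SODA}, 2018.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem_encoding}}\label{app_encoding}

We have $|\mathcal{P}|\leq P$ and $|\mathbb{P}_p|\leq2p^d\leq2^{d+1}P^d$. So there are at most $(2P)^{d+1}$ pairs $(p,\xi)$, and similarly at most $(2Q)^{d+1}$ pairs $(q,\eta)$. This bounds the universe.

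The coefficients of $F_u$ have no common factor, so $F_u$ is a nonzero polynomial modulo every prime $q$. By the Schwartz--Zippel bound, it has at most $rq^d$ zeros in $\mathbb{F}_q^{d+1}$. Since it is homogeneous, the number of its zeros in $\mathbb{P}_q$ is at most
\begin{align}\label{eqn_zeros}
\frac{rq^d}{q-1}\leq2rq^{d-1}\leq AQ^{d-1}.
\end{align}
Summing over the $t$ pairs $(p,q)$ bounds $|X(u)|$. The bound on $|Y(v)|$ is symmetric.

For a fixed pair $(p,q)$, the only possible common element is $(p,q,[u]_p,[v]_q)$. It belongs to $X(u)$ exactly when $q$ divides $F_u(v)$, and to $Y(v)$ exactly when $p$ divides $F^v(u)$. Therefore
\begin{align}\notag
|X(u)\cap Y(v)|=\big|\{p\in\mathcal{P}:\ p\mid F^v(u)\}\big|\cdot\big|\{q\in\mathcal{Q}:\ q\mid F_u(v)\}\big|.
\end{align}
Each of the integers $F^v(u)$ and $F_u(v)$ equals $F(u,v)$ divided by a positive integer. If $F(u,v)=0$, both vanish, which gives (\ref{eqn_near}). Otherwise both are nonzero and at most $2^B$ in absolute value, and two applications of (\ref{eqn_primes}) give (\ref{eqn_far}).

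\section{Proof of Lemma~\ref{lem_resemblance}}\label{app_resemblance}

Choose $B=O(\log n)$ with $|F(u,v)|\leq2^B$ for all permitted vectors. Apply Lemma~\ref{lem_encoding} with
\begin{align}\notag
P=Q=\left\lfloor(2AR_1)^{-1/(d-1)}\right\rfloor.
\end{align}
Admissibility implies $R_1\to0$. Hence $P\geq2$ for large $n$, and $P=\Theta\big(R_1^{-1/(d-1)}\big)=n^{o(1)}$. The sets $X(u)$ and $Y(v)$ can be listed in time $n^{o(1)}$ by testing every element of the universe.

Let $s=AtP^{d-1}$. Add two disjoint pools of $s$ new elements to the universe. Obtain $S(u)$ by padding $X(u)$ to size $s$ from the first pool, and $S'(v)$ by padding $Y(v)$ to size $s$ from the second. This is possible by (\ref{eqn_sizes}), and it leaves red--blue intersections unchanged. Since $(2d+2)/(d-1)\leq6$, the universe has size $O(P^{2d+2})=O(R_1^{-6})$, which is at most $R_1^{-7}$ for large $n$.

Two sets of size $s$ with $i$ common elements have resemblance between $i/(2s)$ and $i/s$. If $F(u,v)=0$, the resemblance is therefore at least
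\begin{align}\notag
\frac{t}{2s}=\frac{1}{2AP^{d-1}}\geq R_1.
\end{align}
Otherwise it is at most
\begin{align}\notag
\frac{25B^2t}{P^2s}=\frac{25B^2}{AP^{d+1}}=O\left(R_1^{1/\rho_d}\log^2n\right),
\end{align}
which is at most $R_2$ for large $n$, by (\ref{eqn_admissible}).

\section{Proof of Lemma~\ref{lem_self}}\label{app_self}

\noindent\textbf{Parameters.} Choose $\tau'$ with $\tau<\tau'<1-\sigma/d$, and put
\begin{align}\notag
\mu=d-(d+1)\tau',\qquad\lambda=d(1-\tau')=\mu+\tau'=\frac{d(1+\mu)}{d+1}.
\end{align}
Then $1/d<\mu<d$, $\sigma<\lambda$, and $\mu+\tau<\lambda$.

Given an instance of size $n$, let $m=\lceil n^{1/d^2}\rceil$. Define real numbers $P_0,Q_0$ by
\begin{align}\notag
P_0^dQ_0=\frac nm,\qquad P_0Q_0^d=\frac{n}{m^\mu}.
\end{align}
Solving gives $P_0^{d^2-1}=n^{d-1}m^{\mu-d}\geq nm^{-d}$ and $Q_0^{d^2-1}=n^{d-1}m^{1-\mu d}\geq nm^{1-d^2}$. So both numbers are $n^{\Omega(1)}$, and consequently both are at most $n$. Let $P=\lceil P_0\rceil$, $Q=\lceil Q_0\rceil$, and $W=(PQ)^d$. The defining equations give
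\begin{align}\label{eqn_counts}
nQ^{d-1}=\Theta(Wm),\qquad nP^{d-1}=\Theta(Wm^\mu),\qquad\frac{n^2}{PQ}=\Theta(Wm^{1+\mu}).
\end{align}
Multiplying the defining equations gives $(P_0Q_0)^{d+1}=n^2/m^{1+\mu}$, and so
\begin{align}\label{eqn_W}
W=\Theta\left(n^{2d/(d+1)}m^{-\lambda}\right).
\end{align}

\noindent\textbf{Buckets.} Draw $p\in\mathcal{P}$ and $q\in\mathcal{Q}$ independently and uniformly; listing the primes takes time $n^{1+o(1)}$. Form one bucket for each $\kappa=(\xi,\eta)\in\mathbb{P}_p\times\mathbb{P}_q$. There are $O(W)$ buckets. Place $u$ in bucket $\kappa$ if $(p,q,\xi,\eta)\in X(u)$, and place $v$ there if $(p,q,\xi,\eta)\in Y(v)$. Let $a_\kappa$ and $b_\kappa$ count the red and blue vectors in the bucket. By (\ref{eqn_zeros}) and (\ref{eqn_counts}),
\begin{align}\notag
\sum_\kappa a_\kappa=O(Wm),\qquad\sum_\kappa b_\kappa=O(Wm^\mu).
\end{align}

To find the buckets of $u$, we list the zeros of $F_u$ in each of the $d+1$ affine charts of $\mathbb{P}_q$, and remove repetitions. For each choice of $d-1$ coordinates, we have a polynomial of degree at most $r$ in the last one. If it is identically zero, we list all $q$ values. Otherwise we find its roots in expected time $\mathrm{polylog}\,q$~\cite{Rabin}. The total number of zeros is $O(Q^{d-1})$, so this takes expected time $Q^{d-1}\,\mathrm{polylog}\,n$. Blue vectors are treated symmetrically. Thus the buckets are filled in expected time $W(m+m^\mu)\,\mathrm{polylog}\,n$.\\

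\noindent\textbf{Crowded buckets.} Let $B=O(\log n)$ satisfy $|F(u,v)|\leq2^B$ for all input pairs. If there is no incidence, (\ref{eqn_far}) gives
\begin{align}\notag
E\left(\sum_\kappa a_\kappa b_\kappa\right)=\sum_{u,v}\frac{|X(u)\cap Y(v)|}{t}\leq\frac{25B^2n^2}{PQ}.
\end{align}
If $\sum_\kappa a_\kappa b_\kappa$ exceeds ten times this bound, we answer ``yes.'' By Markov's inequality, this step errs with probability at most $1/10$. Otherwise, $\sum_\kappa a_\kappa b_\kappa=O(B^2Wm^{1+\mu})$ by (\ref{eqn_counts}).\\

\noindent\textbf{Using the data structure.} Split the red vectors of each bucket into $\lceil a_\kappa/m\rceil$ blocks of at most $m$ vectors. Preprocess each block, and query it with every blue vector in its bucket. The entries are at most $n^c\leq m^{cd^2}$, so the assumed data structure applies. The numbers of blocks and of queries are at most
\begin{align}\notag
\sum_\kappa\left(\frac{a_\kappa}{m}+1\right)=O(W)\qquad\text{and}\qquad\sum_\kappa\left(\frac{a_\kappa}{m}+1\right)b_\kappa=O(B^2Wm^\mu).
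\end{align}
We use $O(\log n)$ independent copies of each structure and take majorities, so all answers are correct with probability $1-o(1)$. We answer ``yes'' if some query does. By Appendix~\ref{app_encoding}, an incident pair shares a bucket for every choice of $(p,q)$, so it is not missed.

Since $\sigma\geq1$ and $\tau\geq0$, (\ref{eqn_W}) bounds the total expected time by
\begin{align}\notag
n^{1+o(1)}+n^{o(1)}W\left(m^\sigma+m^{\mu+\tau}\right)=n^{1+o(1)}+n^{2d/(d+1)+o(1)}\left(m^{\sigma-\lambda}+m^{\tau-\tau'}\right).
\end{align}
This is $O(n^{2d/(d+1)-\epsilon})$ for some $\epsilon>0$ depending only on $d,\sigma,\tau$. Stopping at ten times the expected bound adds at most $1/10$ to the error probability.

\section{Proof of Theorem~\ref{thm_coplanar}}\label{app_coplanar}

We use the following standard facts, valid over every field. Lines in projective 3-space correspond to nonzero vectors with six entries, up to scaling, that satisfy the quadratic Pl\"ucker relation. The vector of the line through two points consists of the $2\times2$ minors of their homogeneous coordinates. Two lines meet exactly when a fixed bilinear pairing of their vectors vanishes. For the vectors of minors, this pairing is the $4\times4$ determinant of the four points.

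We may assume that the input points are distinct. Color each red or blue at random. Form all lines through two red points and all lines through two blue points, and put $n=N^2$. If no four points are coplanar, no red line meets a blue line. If some four are, then with probability $3/8$ exactly two of them are red, and a red line meets a blue line.

Divide each Pl\"ucker vector by the greatest common divisor of its entries, and make its first nonzero entry positive. Sort the vectors, and answer ``yes'' if a red line equals a blue line. Each vector is now nonzero modulo every prime $p$ and still satisfies the Pl\"ucker relation. So each line $\ell$ has a reduction $\ell_p$, which is a line over $\mathbb{F}_p$ with $p+1$ points. Choose $B=O(\log n)$ so that the pairing and all $2\times2$ minors of any two of these vectors are at most $2^B$ in absolute value.

Let $P=\lfloor1/(60R_1)\rfloor$. Admissibility gives $R_1<\log^{-3}n$, so $B/P\to0$. For each $p\in\mathcal{P}$, assign an independent random bit $\chi_p(\cdot)$ to every line over $\mathbb{F}_p$. For a red line $\ell$ and a blue line $\ell'$, define
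\begin{align}\notag
X(\ell)&=\{(p,\xi):\ p\in\mathcal{P},\ \chi_p(\ell_p)=0,\ \xi\in\ell_p\},\\\notag
Y(\ell')&=\{(p,\xi):\ p\in\mathcal{P},\ \chi_p(\ell'_p)=1,\ \xi\in\ell'_p\}.
\end{align}
Pad all sets to size $s=3P|\mathcal{P}|$, using separate pools for the two colors. The universe has size $O(P^4)\leq R_1^{-7}$, and the construction takes time $n^{1+o(1)}$.

A prime contributes to $X(\ell)\cap Y(\ell')$ only if $\ell_p$ and $\ell'_p$ have different bits. They are then distinct lines, so the prime contributes at most one element.

Suppose $\ell$ and $\ell'$ are skew. A contributing prime divides their pairing, which is nonzero. By (\ref{eqn_primes}), their resemblance is at most
\begin{align}\notag
\frac{5B|\mathcal{P}|}{Ps}=\frac{5B}{3P^2}=O(R_1^2\log n)\leq R_2.
\end{align}
This holds for every choice of the bits.

Now fix a red line $\ell$ and a different blue line $\ell'$ that meet. Their reductions meet modulo every prime. Their Pl\"ucker vectors have a nonzero $2\times2$ minor, and $\ell_p=\ell'_p$ only if $p$ divides that minor. By (\ref{eqn_primes}), $\ell_p\neq\ell'_p$ for at least half of the primes. Each such prime contributes one element with probability $1/4$, independently. By Chebyshev's inequality, the intersection has at least $|\mathcal{P}|/10$ elements with probability $1-o(1)$. The resemblance is then at least
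\begin{align}\notag
\frac{|\mathcal{P}|}{20s}=\frac{1}{60P}\geq R_1.
\end{align}

Thus an input with no four coplanar points always produces a ``no'' instance of \textsc{Pair}. Any other input is accepted at the sorting step or produces a ``yes'' instance, with probability at least $3/8-o(1)$. Repeat the construction a constant number of times, after reducing the error of the \textsc{Pair} algorithm to a sufficiently small constant. The total time is $O(n^{3/2-\epsilon})=O(N^{3-2\epsilon})$.

\section{Proof of Theorem~\ref{thm_unequal}}\label{app_unequal}

(i) Let $K=\lceil\log n/((\beta+1)\log G)\rceil$. Then $G^K=n^{1/(\beta+1)+o(1)}$ and $2^K=n^{o(1)}$. Draw independent subsets $Z_1,\ldots,Z_K$ of the universe, each containing every element independently with probability $1/t$. The keys of a set $S$ are the tuples in
\begin{align}\notag
(S\cap Z_1)\times\cdots\times(S\cap Z_K).
\end{align}
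Store each data set under all its keys. A query looks up its own keys and computes its overlap with each set found. It stops with ``yes'' at the first overlap larger than $t/G$, and otherwise answers ``no.''

In expectation, a data set has at most $G^{\alpha K}$ keys, a query has at most $G^{\beta K}$, and a pair with overlap at most $t/G$ shares at most $G^{-K}$. A pair with overlap at least $t$ shares a key with probability at least $(1-1/e)^K\geq2^{-K}$. With $3\cdot2^K$ independent repetitions, the failure probability is at most $e^{-3}$. The expected preprocessing and query times are
\begin{align}\notag
n^{1+o(1)}G^{\alpha K}=n^{\Delta/(\beta+1)+o(1)}\qquad\text{and}\qquad n^{o(1)}\left(G^{\beta K}+nG^{-K}\right)=n^{\beta/(\beta+1)+o(1)}.
\end{align}
Stopping each phase at ten times its expected bound keeps the error probability below $1/3$.\\

\noindent (ii) Fix $F$ and $c$, and apply Lemma~\ref{lem_encoding} with
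\begin{align}\notag
Q=\left\lfloor(G^\alpha/A)^{1/(d-1)}\right\rfloor,\qquad P=\left\lfloor(G^\beta/A)^{1/(d-1)}\right\rfloor.
\end{align}
Then $|X(u)|\leq tG^\alpha$ and $|Y(v)|\leq tG^\beta$. The universe has size $G^{O(1)}$, and the sets are computable in time $n^{o(1)}$. Since $\alpha+\beta>d-1$, $B=O(\log n)$, and $G=(\log n)^{\omega(1)}$, for large $n$ we have
\begin{align}\notag
PQ=\Omega\left(G^{(\alpha+\beta)/(d-1)}\right)\geq25B^2G.
\end{align}
So incident pairs have overlap $t$, and all other pairs have overlap at most $t/G$. A data structure for \textsc{Overlap} therefore provides the one required in Lemma~\ref{lem_self}, and $\sigma<d(1-\tau)$ would contradict $H_d$.

\section{Proof of Theorem~\ref{thm_pointer}}\label{app_pointer}

Let $M=\lfloor n/(2T)\rfloor$, so that $M\geq2T$. Take the integer points $(i,j)$ with $1\leq i\leq T$ and $1\leq j\leq2M$. Take the lines $j=ai+b$ with integers $1\leq a\leq M/T$ and $1\leq b\leq M$. There are at most $n$ points and $\Omega(n^2/T^3)$ lines. Each line contains exactly $T$ of the points, and two lines share at most one.

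Apply Lemma~\ref{lem_resemblance} with $d=2$ and the inner product, to $u=(i,j,1)$ and $v=(a,-1,b)$. The points become data sets and the lines become queries. Each query must report exactly the $T$ sets of its own points, so it visits at most $CT$ nodes for a constant integer $C$.

The visited nodes form a tree directed away from the root. Mark one node for each reported set, and list the marked nodes in depth-first order. The tree distances between the $T-1$ consecutive pairs sum to at most $2CT$, so their average is at most $4C$. Hence at least $(T-1)/2$ of these pairs are at distance at most $8C$. Both nodes of such a pair can be reached from a common node by following at most $8C$ pointers.

A node of the index can serve as the common node for at most $4^{8C+1}$ pairs. No pair occurs for two queries, because two points determine at most one line. The number of nodes is therefore at least
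\begin{align}\notag
\Omega\left(\frac{n^2}{T^3}\right)\cdot\frac{T-1}{2\cdot4^{8C+1}}=\Omega\left(\frac{n^2}{T^2}\right).
\end{align}

\section{Proof of Lemma~\ref{lem_barrier}}\label{app_barrier}

Write $X(u)$ and $Y(v)$ for the sets on the two sides, and $s$ for their size. Adjacent vertices share at least $R_1s$ elements. Nonadjacent vertices on opposite sides share at most $2R_2s$.

Choose an edge $(u,v)$ uniformly. Then choose a neighbor $v'$ of $u$ and a neighbor $u'$ of $v$, uniformly and independently. For an element $z$, let
\begin{align}\notag
a_z(u)=\mathbf{Pr}\left(z\in Y(v')\mid u\right),\qquad b_z(v)=\mathbf{Pr}\left(z\in X(u')\mid v\right).
\end{align}
Both are positive when $z\in X(u)\cap Y(v)$. For a function $g$ of $(z,u,v)$, let $\langle g\rangle$ be the expectation of $\sum_{z\in X(u)\cap Y(v)}g(z,u,v)$.

We have $\langle1\rangle\geq R_1s$. Given $u$, the vertex $v$ is a uniform neighbor, so $z\in Y(v)$ with probability $a_z(u)$. It follows that $\langle1/a\rangle\leq s$, and symmetrically $\langle1/b\rangle\leq s$. Extending the sum to all $z$ shows that $\langle ab\rangle$ is at most the expected size of $X(u')\cap Y(v')$.

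If $u'\neq u$ and $v'\neq v$, then $u'$ and $v'$ are not adjacent, since there is no cycle of length four. The probability that $u'=u$ or $v'=v$ is at most the expectation of $1/\deg v+1/\deg u$, which is at most $|V|/|E|$. Hence $\langle ab\rangle\leq s\,(2R_2+|V|/|E|)$. By H\"older's inequality,
\begin{align}\notag
(R_1s)^3\leq\langle1\rangle^3\leq\langle ab\rangle\,\langle1/a\rangle\,\langle1/b\rangle\leq s^3\left(2R_2+\frac{|V|}{|E|}\right).
\end{align}
Dividing by $s^3$ gives the claim.

\end{document}
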